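\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lD}{\log\tfrac1\Delta}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\Var}{Var}

\title{On the minimum delay of continuous transmission near capacity\\
over finite-state Markov channels with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent fair bits reach an encoder at a constant rate $R$ and are sent over a finite-state Markov channel with intersymbol interference. Each bit is decoded at its own stopping time. We assume noiseless feedback, a state causally known at both ends, and irreducibility under every stationary input policy. We determine the least mean delay at bit error probability $\eps$, for $R$ close to the capacity $C$ and all $\eps\le(C-R)^3$. It equals
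$$\frac{V}{2C(C-R)}+\frac{\log(1/\eps)}{J}$$
up to an error $\eta\log\frac1\eps+O_\eta(\log\frac1{C-R})$, for every $\eta>0$. The dispersion $V$ and the divergence $J$ are single-letter quantities. When $J=\infty$, the first term is attained with zero error, up to $O(\log\frac1{C-R})$. Thus the best code obeys Kingman's heavy-traffic formula. The costs of rate and of reliability, which multiply for variable-length block codes, add in continuous transmission.
\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless channel unchanged, so its value is measured by the delay it saves. For variable-length block codes the measure is Burnashev's reliability function \cite{Burnashev}. Como, Y\"uksel and Tatikonda \cite{CYT} extended it to finite-state Markov channels (FSMCs) with intersymbol interference (ISI) whose state is known at both ends. The best error exponent is $D(1-R/C)$, where $C$ and $D$ are the values of two Markov decision problems. Write $\Delta:=C-R$. At a fixed rate, the best block code with a small error probability $\eps$ then lasts on average about
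\be \frac CD\cdot\frac{\log(1/\eps)}{\Delta}\label{block}\ee
channel uses, counted from the moment when the whole message is in the encoder.

When data are produced in real time, the delay that matters runs from the arrival of a bit to its decoding, and the code need not have blocks. This is continuous transmission, a framework which \cite{CYT} describes and leaves aside. The present paper finds its minimum mean delay near capacity, for the same class of channels. For small $\Delta$ and all $\eps\le\Delta^3$ the answer is
\be d^*(R,\eps)\approx\frac{V}{2C\Delta}+\frac{\log(1/\eps)}{J}\,.\label{main}\ee
The error in (\ref{main}) is an arbitrarily small fraction of the second term plus a multiple of $\log(1/\Delta)$; see Theorem \ref{maintheo}. The constant $V$ is the least asymptotic variance of the information density among capacity-achieving policies. The constant $J$ is the largest divergence rate from the capacity-achieving output process to an output process that the encoder can force.

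The first term of (\ref{main}) is Kingman's formula \cite{Kingman} for a queue with regular arrivals, served with mean $C$ and variance $V$ per unit time. The second is the time needed to confirm a bit while new data keep flowing at full rate. Formula (\ref{main}) differs from the block theory in three ways.
\begin{itemize}
\item The product in (\ref{block}) becomes a sum. Block structure therefore costs an unbounded factor in delay near capacity.
\item The dispersion, which variable-length feedback removes from block coding \cite{PPVfb}, returns as the leading constant.
\item The memory of the channel matters. For a Gilbert--Elliott channel, $C$ and $D$ do not depend on the speed of the fading, whereas $V$ grows linearly with the coherence time.
\end{itemize}

Continuous transmission goes back to Horstein \cite{Horstein}. His scheme and that of Kudryashov \cite{Kudryashov} have error exponents that stay positive at capacity. For the binary symmetric channel (BSC), Sahai and Draper \cite{SD} proved a matching bound for decoders that may occasionally declare erasures. For memoryless channels, $J$ is the red-alert exponent of Borade, Nakibo\u{g}lu and Zheng \cite{BNZ}; see \cite{NGZC} for lower rates. These results let $\eps$ vanish at a fixed rate, a limit in which the first term of (\ref{main}) is invisible.

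The closest precedent for the first term is Sahai's work on fixed deadlines \cite{Sahai}. It treats feedback codes as queues, and the slope at capacity of its uncertainty-focusing bound is governed by the variance of the information density. That bound is attained in \cite{Sahai} for erasure channels and for symmetric channels with positive zero-error capacity. On an erasure channel the queue is literal: the encoder repeats each bit until it arrives, and (\ref{main}) reduces to Kingman's formula. Other work on streaming concerns anytime exponents on the BSC \cite{LKJK}, finite streams whose symbols are all decoded together \cite{GK}, and channels without feedback \cite{LTK}. To our knowledge, even the leading term of (\ref{main}) is new for the BSC.

On a general noisy channel the receiver does not see a queue. We let the self-information of the bits that have arrived play the role of its length. For the lower bound, Kingman's second-moment argument cannot be applied to this process directly, because an encoder can steer its drift in favour of some source strings. We remove this freedom by adding a cumulative-sum statistic of the kind introduced by Page \cite{Page}. For the upper bound we use posterior matching \cite{Horstein,SF} with the random rotations of Li and El Gamal \cite{LEG} and of Shayevitz and Feder \cite{SF2}. We show that it behaves as a first-in first-out queue, up to a logarithmic lag. Wrong decisions are cancelled by Kudryashov's implicit form of the confirmation phase of Yamamoto and Itoh \cite{YI}.

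Section 2 defines the model and states the main result. Section 3 proves the lower bound. Section 4 analyzes posterior matching as a queue, and Section 5 builds an optimal scheme on it. Section 6 gives examples and Section 7 concludes. The lemmas are proved in the appendices.

\section{Statement of the problem and main result}

\subsection{Ergodic Markov channels}

The input, output and state spaces $\mc X,\mc Y,\mc S$ are finite. When the input $x$ is used in state $s$, the pair $z=(s_+,y)$ of next state and output has law $P_{s,x}$. For $u\in\mc P(\mc X)$ put $Q_{s,u}:=\sum_xu(x)P_{s,x}$. If $Q$ is a law on $\mc S\times\mc Y$ and $g$ is a function on $\mc S$, then $Qg$ denotes the mean of $g(s_+)$ under $Q$. We work under the hypothesis of \cite{CYT}.

\begin{assumption}\label{erg}
For every map $f:\mc S\to\mc X$, the state chain obtained by using the input $f(s)$ in state $s$ is irreducible.
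\end{assumption}

Every stationary policy $\pi:\mc S\to\mc P(\mc X)$ then gives an irreducible chain, with a strictly positive invariant law $\mu_\pi$.

Logarithms are in base 2, $\ent$ is the binary entropy, and $\|\cdot\|$ is the $\ell^1$ norm. The letter $\kappa$ and the symbol $O(\cdot)$ refer to constants that depend only on the channel and may change from line to line. A subscript $\eta$ allows dependence on $\eta$ as well. We use three classical facts.
\begin{itemize}
\item \emph{Poisson equation.} If $Q$ is an irreducible stochastic matrix with invariant law $\mu$, then for every $g$ there is $h$ with $g+Qh-h=\sum_s\mu(s)g(s)$.
\item \emph{Hoeffding--Azuma inequality.} A sum of $m$ martingale differences bounded by $b$ exceeds $y>0$ with probability at most $e^{-y^2/(2mb^2)}$.
\item \emph{Hoffman's bound} \cite{Hoffman}. The distance from a point to the solution set of a fixed feasible finite system of linear constraints is at most a constant times the largest violation of a constraint.
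\end{itemize}

\subsection{Capacity, dispersion and confirmation coefficient}

Let $c(s,u):=\sum_xu(x)D(P_{s,x}\|Q_{s,u})$ be the mutual information in state $s$. The capacity is \cite{CYT,TM}
$$C=\max_\pi\sum_s\mu_\pi(s)\,c(s,\pi(s))\,,$$
and we assume $C>0$. Fix a maximizer $\pi^0$, and put $Q^*_s:=Q_{s,\pi^0(s)}$ and $\mu:=\mu_{\pi^0}$. Let $h$ solve the Poisson equation $C+h(s)=c(s,\pi^0(s))+Q^*_sh$. Define
\begin{align*}
e(s,x)&:=C+h(s)-D(P_{s,x}\|Q^*_s)-P_{s,x}h\,,\\
\mc U_s&:=\Big\{u\in\mc P(\mc X):\ Q_{s,u}=Q^*_s,\ \ \sum_xu(x)e(s,x)=0\Big\}\,.
\end{align*}
The usual optimality conditions take the following form.

\begin{lemma}\label{lemmaKKT}
We have $e(s,x)\ge0$ for all $s$ and $x$. In particular, $Q^*_s$ is positive wherever some $P_{s,x}$ is. A policy $\pi$ achieves $C$ if and only if $\pi(s)\in\mc U_s$ for every $s$.
\end{lemma}

Hence $Q^*$, $\mu$ and, up to an additive constant, $h$ do not depend on the choice of $\pi^0$. With $Z=(S_+,Y)$ distributed as $P_{s,x}$, set
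$$w(s,x):=\Var\Big[\log\frac{P_{s,x}(Z)}{Q^*_s(Z)}+h(S_+)\Big]\,,\qquad
v(s):=\min_{u\in\mc U_s}\sum_xu(x)w(s,x)\,.$$
The term $h(S_+)$ accounts for the effect of the present transition on future transmission. The \emph{dispersion} and the \emph{confirmation coefficient} are
\be V:=\sum_s\mu(s)v(s)\,,\qquad J:=\sum_s\mu(s)\max_xD(Q^*_s\|P_{s,x})\,.\label{VJ}\ee
Since $C>0$, we have $J>0$. Moreover, $J$ is finite exactly when, in each state, all the laws $P_{s,x}$ have the same support. This is also the condition for $D<\infty$ in \cite{CYT}.

\subsection{Continuous transmission schemes and main result}

The source is a sequence $\mathbf W=(W_j)_{j\ge1}$ of independent fair bits. Bit $j$ arrives at time $a_j:=\lceil j/R\rceil$, so $n(t):=\lfloor Rt\rfloor$ bits have arrived by time $t$. The initial state $S_1$ has an arbitrary law and is independent of $\mathbf W$. The $t$-th channel use produces $Z_t=(S_{t+1},Y_t)$. Both ends then know $\mc G_t:=\sigma(S_1,Z_1^t)$. Given $\mathbf W$ and $\mc G_{t-1}$, the law of $Z_t$ is $P_{S_t,X_t}$.

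\begin{definition}
A \emph{continuous transmission scheme} of rate $R$ consists of encoding maps
$$X_t=\phi_t\big(W_1^{n(t-1)},S_1,Z_1^{t-1}\big)$$
and, for each $j$, a finite $\mc G$-stopping time $T_j\ge a_j$ and a $\mc G_{T_j}$-measurable estimate $\hat W_j$. Its \emph{mean delay} and \emph{bit error probability} are
$$d:=\limsup_{n\to\infty}\frac1n\sum_{j\le n}\E[T_j-a_j]\,,\qquad
p_e:=\limsup_{n\to\infty}\frac1n\sum_{j\le n}\P(\hat W_j\ne W_j)\,.$$
In a \emph{randomized} scheme, both ends also know an independent random seed, which is included in $\mc G_0$.
\end{definition}

Bits may be decoded in any order. In \cite{CYT} the decoder sees $S_{t+1}$ one step later, which changes delays by at most one. Let $d^*(R,\eps)$ be the infimum of $d$ over schemes with $p_e\le\eps$. Put
$$t_\eps:=\frac{\log(1/\eps)}J\quad\text{if }J<\infty\,,\qquad t_\eps:=0\quad\text{if }J=\infty\,.$$

\begin{theorem}\label{maintheo}
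Let Assumption \ref{erg} hold and let $C>0$. For every $\eta\in(0,1)$ there is a constant $K$, depending only on $\eta$ and on the channel, with the following property. Let $0<\Delta=C-R\le1/K$ and $0<\eps\le\Delta^3$. If $J=\infty$, the value $\eps=0$ is also allowed.
\begin{enumerate}
\item Every scheme of rate $R$ with $p_e\le\eps$, randomized or not, satisfies
$$d\ge\frac{V}{2C\Delta}+(1-\eta)t_\eps-K\log\frac1\Delta\,.$$
\item There is a deterministic scheme of rate $R$ that decodes the bits in order, has $\P(\hat W_j\ne W_j)\le\eps$ for every $j$, and satisfies
$$d\le\frac{V}{2C\Delta}+(1+\eta)t_\eps+K\log\frac1\Delta\,.$$
\end{enumerate}
\end{theorem}

If $J<\infty$ and $\eps$ vanishes faster than every power of $\Delta$, then $d^*-V/(2C\Delta)\sim t_\eps$ as $\Delta\to0$. The second term is thus identified even when it is much smaller than the first. If $J=\infty$, then $d^*(R,0)=V/(2C\Delta)+O(\lD)$.

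Some upper limit on $\eps$ is needed. For $\eps=\Delta$ one may guess a fraction $\Delta$ of the bits instead of sending them, which widens the gap to capacity by a constant factor.

From now on $\Delta$ is taken small enough, depending on the channel and on $\eta$. In particular $R\ge C/2$.

\section{A lower bound on the mean delay}

Fix a scheme with $p_e\le\eps\le\Delta^3$ and $d<\infty$. As in the converses of \cite{Burnashev,BNRT,CYT}, we bound separately the time needed to learn the data and the time needed to confirm them. Here the two tasks run at the same time, on different bits. For a nonnegative process $(A_t)$ we write
$$\av A:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[A_t]\,.$$

\subsection{The information backlog}

Let $N_t:=|\{j:a_j\le t<T_j\}|$ be the number of pending bits. Let $\mc H_t$ be generated by $\mc G_t$ and by the \emph{true} values of the bits decoded up to time $t$. The \emph{information backlog} is
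$$\Gamma_t:=-\log\P\big(W_1^{n(t)}\,\big|\,\mc H_t\big)\,,$$
where the conditional probability is evaluated at the true string. Let $U_t$ be the law of $X_t$ given $\mc H_{t-1}$, and put
$$\imath_t:=\log\frac{P_{S_t,X_t}(Z_t)}{Q_{S_t,U_t}(Z_t)}\,,\qquad
\xi_t:=-\log\P\big((W_j)_{j:T_j=t}\,\big|\,\mc H_{t-1},Z_t\big)\ge0\,.$$
Bits that have not arrived are independent of the past, so Bayes' rule gives
\be\Gamma_t=\Gamma_{t-1}+n(t)-n(t-1)-\imath_t-\xi_t\,.\label{bayes}\ee

\begin{lemma}\label{lemmaLittle}
We have $\av N\le Rd$ and $\E[N_t]=o(t)$. Moreover $\E[2^{\Gamma_t-N_t}]\le1$, hence $\E[\Gamma_t]\le\E[N_t]$. Finally, $\av\xi=O(\Delta^3\lD)$.
\end{lemma}

\subsection{A Kingman bound for arbitrary encoders}

The information density averages at most $C$ over the posterior. For particular source strings it can do better, if the encoder moves the output law away from $Q^*$. The resulting gain is carried by a log-likelihood ratio that is adapted to $(\mc H_t)$ and cannot fall far below its running maximum. We add that shortfall to the backlog. Define
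$$\lambda_t:=\log\frac{Q_{S_t,U_t}(Z_t)}{Q^*_{S_t}(Z_t)}\,,\qquad
\omega_t:=\|Q_{S_t,U_t}-Q^*_{S_t}\|\,,\qquad e_t:=e(S_t,X_t)\,,$$
and, starting from $\Psi_0:=0$,
\begin{align*}
\Psi_t&:=\big(\Psi_{t-1}-\lambda_t+\omega_t^2/4-\Delta^2\big)^+\,,\\
G_t&:=\Gamma_t+\Psi_t+\big(Rt-n(t)\big)+\max h-h(S_{t+1})+1\,,\\
M_t&:=\log\frac{P_{S_t,X_t}(Z_t)}{Q^*_{S_t}(Z_t)}+h(S_{t+1})-h(S_t)-C+e_t\,.
\end{align*}
The $M_t$ are bounded martingale differences for the filtration $\sigma(\mathbf W,\mc G_t)$, with conditional variance $w(S_t,X_t)$. Put $\Delta':=\Delta+\Delta^2$. The next lemma says that $G_t$ evolves as a queue in which $r_t$ is the wasted service.

\begin{lemma}\label{lemmaG}
We have $G_t\ge1$ and $\E[G_t]\le\E[\Gamma_t]+O(\lD)$. There are constants $b,\kappa_0$, depending only on the channel, and a process $r_t\ge e_t+\omega_t^2/4$ such that
\be G_t=G_{t-1}+r_t-\Delta'-M_t-\xi_t\,,\qquad r_t+\Delta'+|M_t|\le b\,,\qquad\av r=O(\Delta)\,,\label{Grec}\ee
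and, for all $t\ge0$ and $m\ge1$,
\be\E\Big[\sum_{i=t+1}^{t+m}M_i^2\,\Big|\,\mc H_t\Big]\ge mV-\kappa_0-\kappa_0\,\E\Big[\sum_{i=t+1}^{t+m}(\omega_i+e_i)\,\Big|\,\mc H_t\Big]\,.\label{var}\ee
\end{lemma}

Inequality (\ref{var}) leaves room for the encoder to trade rate for variance. Such a trade is cheap only when the backlog is known to be short, and this is rare.

\begin{lemma}\label{lemmarare}
Let $\bar G_t:=\E[\min\{G_t,\Delta^{-2}\}\,|\,\mc H_t]$. If $V>0$, then $\av{1/\bar G}=O(\Delta\lD)$.
\end{lemma}

\begin{proposition}\label{propKingman}
We have $\av\Gamma\ge\dfrac V{2\Delta}-O(\lD)$.
\end{proposition}

\begin{proof}
We may assume $V>0$. Let $F(y):=\int_0^y\min\{y',\Delta^{-2}\}\,dy'$, which is convex and $\Delta^{-2}$-Lipschitz. Put $\theta_t:=r_t-\Delta'-M_t$. By (\ref{Grec}),
$$F(G_t)\ge F(G_{t-1})+F'(G_{t-1})\theta_t+\tfrac12\theta_t^2\,\mathbf 1\{G_{t-1}\le\Delta^{-2}-b\}-\Delta^{-2}\xi_t\,.$$
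Since $M_t$ is a martingale difference and $\omega_t$ is $\mc H_{t-1}$-measurable,
$$\E[F'(G_{t-1})\theta_t]\ge\tfrac14\E[\bar G_{t-1}\omega_t^2]-\Delta'\E[G_{t-1}]\,.$$
We also have $b^2\ge\theta_t^2\ge M_t^2-2b(r_t+\Delta')$, and $\P(G_{t-1}>\Delta^{-2}-b)\le2\Delta^2\E[G_{t-1}]$. Therefore
\begin{align*}
\E[F(G_t)-F(G_{t-1})]\ge{}&\tfrac12\E[M_t^2]+\tfrac14\E[\bar G_{t-1}\omega_t^2]-(\Delta'+b^2\Delta^2)\E[G_{t-1}]\\
&-b\,\E[r_t+\Delta']-\Delta^{-2}\E[\xi_t]\,.
\end{align*}
Sum over $t\le T$. The left side is at most $\Delta^{-2}\E[G_T]=o(T)$. On the right side apply (\ref{var}), the bound $e_t\le r_t$, and
$$\tfrac14\bar G_{t-1}\omega_t^2-\tfrac12\kappa_0\omega_t\ge-\frac{\kappa_0^2}{4\bar G_{t-1}}\,.$$
Dividing by $T$ and letting $T\to\infty$ gives
$$\frac V2\le\big(\Delta+O(\Delta^2)\big)\av G+\frac{\kappa_0^2}4\av{1/\bar G}+O(\Delta)+\Delta^{-2}\av\xi\,.$$
By Lemmas \ref{lemmaLittle} and \ref{lemmarare}, the last three terms are $O(\Delta\lD)$. Hence $\av G\ge V/(2\Delta)-O(\lD)$, and Lemma \ref{lemmaG} transfers this bound to $\av\Gamma$.
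\end{proof}

\subsection{The time needed for confirmation}

We next show that the decisions made during a window slightly shorter than $t_\eps$ must, with high probability, also fit an independent sample from the posterior at the start of the window. The bits pending at the end of the window must then account for the old backlog and for all the new arrivals.

\begin{proposition}\label{propconf}
Let $J<\infty$ and $\eta\in(0,1/4)$. If $\Delta$ is small enough, then $\av N\ge\av\Gamma+(1-\kappa\eta)Rt_\eps$.
\end{proposition}

\begin{proof}
Put $L:=\log(1/\eps)\ge3\lD$ and $m:=\lfloor(1-2\eta)t_\eps\rfloor$. Fix $t$ and write $W:=W_1^{n(t+m)}$, $\mathbf Z:=Z_{t+1}^{t+m}$ and $N:=N_{t+m}$. Sums and products over $i$ run from $t+1$ to $t+m$.

Given $\mc H_t$, let $W'$ have the same law as $W$ and be independent of everything else. Let $\Xi$ and $\Xi'$ be the self-informations of $W$ and $W'$ given $\mc H_t$. Thus $\Xi=\Gamma_t+n(t+m)-n(t)$. Let $\mc L$ be the set of strings of length $n(t+m)$ that agree with $W_j$ when $T_j\le t$, and with $\hat W_j$ when $t<T_j\le t+m$. This set is determined by $\mc H_t$ and $\mathbf Z$, and it has $2^N$ elements.

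\emph{Step 1: $W'$ lies in $\mc L$ with high probability.} Let $X'_i$ be the input that the encoder assigns to $W'$ along the observed sequence. The law of $(W',\mathbf Z)$ has density $2^\Lambda$ with respect to that of $(W,\mathbf Z)$, where
$$\Lambda=\log\frac{\P(\mathbf Z\,|\,\mc H_t)}{\prod_iQ^*_{S_i}(Z_i)}+\sum_i\log\frac{Q^*_{S_i}(Z_i)}{P_{S_i,X'_i}(Z_i)}=:\Lambda_1+\Lambda_2\,.$$
By the chain rule and convexity,
$$\E[\Lambda_1]\le\sum_i\E[D(Q_{S_i,U_i}\|Q^*_{S_i})]\le\kappa\sum_i\E[\omega_i]\,.$$
The negative part of $\Lambda_1$ has mean at most $\E[2^{-\Lambda_1}]\le1$.

Let $h_J$ solve the Poisson equation of the chain $Q^*$ for the function $\max_xD(Q^*_s\|P_{s,x})$, whose mean is $J$. Add $h_J(S_{i+1})-h_J(S_i)$ to the $i$-th term of $\Lambda_2$. The result is bounded. Given $\mc H_{i-1}$ and $W'$, the law of $Z_i$ is $Q_{S_i,U_i}$, so the result has conditional mean at most $J+\kappa\omega_i$. The centred terms form a martingale of variance $O(m)$. It follows that
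$$\E[(\Lambda-mJ)^+]\le\kappa\sqrt m+\kappa\sum_i\E[\omega_i]\,.$$
A change of measure on $\{\Lambda\le(1-\eta)L\}$ and Markov's inequality now give
\be\P(W'\notin\mc L)\le2^{(1-\eta)L}\,\P(W\notin\mc L)+\frac{\kappa}{\eta L}\Big(\sqrt m+\sum_i\E[\omega_i]\Big)\,.\label{com}\ee

\emph{Step 2: $\Xi'$ rarely exceeds $N+\eta L$.} Let $\alpha_t:=\P(\Xi'>N+\eta L)$. The strings of $\mc L$ whose posterior is below $2^{-N-\eta L}$ have total mass at most $2^{-\eta L}$. Hence $\alpha_t\le\P(W'\notin\mc L)+2^{-\eta L}$.

The event $W\notin\mc L$ requires a decoding error in the window, so the time average of its probability is at most $mR\eps$. Also $\av\omega\le2\av r^{1/2}=O(\sqrt\Delta)$. By (\ref{com}),
$$\av\alpha\le(mR+1)2^{-\eta L}+\frac{\kappa(\sqrt m+m\sqrt\Delta)}{\eta L}\le\eta^2$$
once $\Delta$ is small, uniformly in $\eps\le\Delta^3$.

\emph{Step 3: the same holds for $\Xi$.} Let $\varphi(y):=\P(\Xi\ge y\,|\,\mc H_t)$, so that $\P(\varphi(\Xi)\le\eta)\le\eta$. On the event $\Xi>N+\eta L$ we have $\varphi(\Xi)\le\P(\Xi'>N+\eta L\,|\,\mc H_t,N)$, and the right side has mean $\alpha_t$. Therefore
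$$\P(\Xi>N+\eta L)\le\eta+\alpha_t/\eta\,.$$

\emph{Step 4: expectations.} Since $J<\infty$, the $\imath_i$ are bounded. By (\ref{bayes}),
$$\Xi-N\le(\Gamma_{t+m}-N)^++\kappa m+\sum_i\xi_i\,.$$
The first term on the right has mean at most one, by Lemma \ref{lemmaLittle}. Using this bound on the event of Step 3, we get
$$\E[\Gamma_t]+Rm-1\le\E[\Xi]\le\E[N_{t+m}]+\eta L+1+\kappa m(\eta+\alpha_t/\eta)+\sum_i\E[\xi_i]\,.$$
Averaging over $t$ yields $\av\Gamma+Rm\le\av N+O(\eta L)$, which is the claim.
\end{proof}

\subsection{Proof of Part 1 of Theorem \ref{maintheo}}

Lemma \ref{lemmaLittle} gives $Rd\ge\av N\ge\av\Gamma$. If $J=\infty$, apply Proposition \ref{propKingman} and divide by $R\in[C/2,C]$. If $J<\infty$, apply also Proposition \ref{propconf}, with $\eta$ divided by a suitable constant. All the conditional laws above may include a seed in $\mc G_0$, so randomized schemes are covered. \qed

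\section{Posterior matching as a queue}\label{sectPM}

This section studies an ideal randomized scheme, with no confirmation, on one long frame of bits. We show that it makes fairly reliable decisions with mean delay close to $V/(2C\Delta)$.

\subsection{The ideal scheme}

In each state choose $u_s\in\mc U_s$ attaining $v(s)$. By merging equivalent letters, we may assume that the letters in the support of $u_s$ have distinct laws $P_{s,x}$. Divide the circle $\mathbb R/\mathbb Z$ into one arc of length $u_s(x)$ for each such letter. Let $x_s(\theta)$ be the letter whose arc contains $\theta$. For an arc $I$, let $u_I$ be the law of $x_s(\Theta)$ with $\Theta$ uniform on $I$, and put $P_I:=Q_{s,u_I}$.

Fix an integer $\nu\ge1/\Delta$ and set
$$k:=\nu^6\,,\qquad\delta:=\nu^{-20}\,,\qquad b_j:=\big(\lceil j/R\rceil-\nu^2\big)^+\quad(1\le j\le k)\,.$$
A frame has $k$ fair bits, and bit $j$ becomes available at time $b_j$. Thus $n_t:=\min\{k,\lfloor R(t+\nu^2)\rfloor\}$ bits are available at time $t$. The initial state is arbitrary.

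Before use $t$, arrange the strings of length $n_{t-1}$ around the circle in lexicographic order. Each string receives an arc, called its \emph{cell}, whose length is its posterior probability. The cell of a shorter string is the union of the cells of its extensions, and it is again an arc. The encoder privately draws a uniform point $\Theta_t$ in the cell of the true string and sends
$$X_t=x_{S_t}(\Theta_t+\Omega_t)\,.$$
The rotations $\Omega_t$ are independent, uniform, and known at both ends. In this section $\mc G_t$ includes $\Omega_1^t$.

Given $\mc G_{t-1}$ and $\Omega_t$, the point $\Theta_t$ is uniform on the circle. Hence $Z_t$ has law $Q^*_{S_t}$, and Bayes' rule multiplies the length of each cell $I$ by
\be P_{I+\Omega_t}(Z_t)\big/Q^*_{S_t}(Z_t)\,.\label{update}\ee
When a new bit becomes available, each cell is split in half.

Let $\tau_j$ be the first time $t\ge b_j$ at which some string of length $j$ has posterior at least $1-\delta$. That string is the $j$-th \emph{tentative decision}. It is wrong with probability at most $\delta$, and $\tau_1\le\tau_2\le\dots\le\tau_k$.

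\subsection{Evolution of the true cell}

For $t\ge b_j$, let $p^j_t$ be the posterior of the true prefix $W_1^j$. Given $\mc G_t$ and $W_1^j$, the point $\Theta_{t+1}$ is uniform on the cell of that prefix, whatever the number of later bits. So $(p^j_t,S_{t+1})$ is a Markov chain for the filtration $\sigma(W_1^j,\mc G_t)$, with a kernel that does not depend on $j$. In this sense later bits do not slow down earlier ones.

One step of the chain from $(p,s)$ is as follows. Place an arc $I$ of length $p$ uniformly, draw $Z=(S_+,Y)$ from $P_I$, and move to $(p\rho,S_+)$, where $\rho:=P_I(Z)/Q^*_s(Z)$. Put
$$\zeta:=C+h(s)-h(S_+)-\log\rho\,,\qquad\gamma(s,p):=\E[\zeta]\,.$$
The quantity $\gamma$ is the service wasted in one step.

\begin{lemma}\label{lemmastep}
There is $\kappa_1\ge1$, depending only on the channel, such that for all $s$ and all $p\in(0,1]$,
$$0\le\gamma(s,p)\le\kappa_1p\,,\qquad\E[\zeta^2]\le v(s)+\kappa_1\gamma(s,p)\,,\qquad\E[2^{|\zeta|}]\le\kappa_1\,.$$
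If moreover $p\le1-\delta$, then
\be\gamma(s,p)\le\kappa_1\,\E\Big[\log\frac{1-p+\delta}{1-p\rho+\delta}\Big]\,.\label{odds}\ee
\end{lemma}

Let $\Gamma_t:=-\log p^{n_t}_t$ be the backlog of the ideal scheme. The next two lemmas bound the backlog and convert it into a waiting time.

\begin{lemma}\label{lemmabacklog}
With $T:=b_k$, we have
$$\frac1T\sum_{t=0}^{T}\E[\Gamma_t]\le\frac V{2\Delta}+O(\lD)\,,\qquad\P(\Gamma_T>\kappa\nu\log\nu)\le\nu^{-14}\,.$$
\end{lemma}

\begin{lemma}\label{lemmahit}
Starting from $(p,s)$, the mean time for the first coordinate of the chain to reach $[1-\delta,1]$ is at most $C^{-1}\log(1/p)+O(\log\nu)$.
\end{lemma}

\begin{proposition}\label{propframe}
The ideal scheme satisfies
$$\frac1k\sum_{j=1}^k\E[\tau_j-b_j]\le\frac V{2C\Delta}+O(\log\nu)\,,\qquad\P(\tau_k>b_k+\nu^2/2)\le3\nu^{-14}\,.$$
\end{proposition}

\begin{proof}
We have $-\log p^j_{b_j}\le\Gamma_{b_j}$, so Lemma \ref{lemmahit} gives $\E[\tau_j-b_j]\le\E[\Gamma_{b_j}]/C+O(\log\nu)$.

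Put $g(y):=\E[\Gamma_{(\lceil y\rceil-\nu^2)^+}]$. By Lemma \ref{lemmastep}, $\E[\Gamma_t]$ changes by $O(1)$ at each step. Hence
$$\E[\Gamma_{b_j}]=g(j/R)\le R\int_{(j-1)/R}^{j/R}g(y)\,dy+O(1)\,.$$
Summing over $j$, and using $\Gamma_0\le R\nu^2$, we obtain
$$\sum_{j\le k}\E[\Gamma_{b_j}]\le R\sum_{t=0}^{b_k}\E[\Gamma_t]+O(\nu^4)+O(k)\,.$$
Since $Rb_k\le k$, the first claim follows from Lemma \ref{lemmabacklog}.

For the second claim let $y:=\kappa\nu\log\nu$, as in Lemma \ref{lemmabacklog}. Since $\E[1/\rho]\le1$, the process $1/p^k_t$ is a nonnegative supermartingale. By the maximal inequality, $-\log p^k_t\le2y$ for all $t\ge b_k$, outside an event of probability $\nu^{-14}+2^{-y}\le2\nu^{-14}$.

Start from any time at which $-\log p^k_t\le2y$. By Lemma \ref{lemmahit} and Markov's inequality, $p^k$ reaches $1-\delta$ within $O(\nu\log\nu)$ steps with conditional probability at least $1/2$. Apply this to $\lceil14\log\nu\rceil$ consecutive intervals. Their total length is less than $\nu^2/2$.
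\end{proof}

\section{An asymptotically optimal scheme}

We now prove Part 2 of Theorem \ref{maintheo}. Take $\nu:=\lceil1/\Delta\rceil+\lceil t_\eps\rceil$ and cut the source into frames of $k$ bits. Each frame is sent in one or more \emph{epochs} of $n_0:=\lfloor k/R\rfloor-1$ channel uses. Bits are decoded one by one during an epoch. The frames serve only to recover from rare failures.

\medskip\noindent{\bf The confirmation test.}
Let $f^*(s)$ attain the maximum in (\ref{VJ}). A window of $m$ channel uses \emph{passes} the test if
\be\sum_i\log\frac{Q^*_{S_i}(Z_i)}{P_{S_i,f^*(S_i)}(Z_i)}\label{test}\ee
is at least $\log(2/\eps)$ when $J<\infty$, or equals $+\infty$ when $J=\infty$.

Suppose the encoder uses $f^*$ throughout the window. The likelihood ratio in (\ref{test}) then has mean at most one. So the window passes with probability at most $\eps/2$, and with probability zero when $J=\infty$.

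Suppose instead that the observations follow $Q^*$. We claim that for
$$m:=\big\lceil(1+\eta/2)t_\eps+\kappa_\eta\log\nu\big\rceil$$
the window fails with probability at most $\nu^{-20}$, from any state. If $J<\infty$, the Poisson equation and the Hoeffding--Azuma inequality show that (\ref{test}) is at least $mJ-\kappa\sqrt{m\log\nu}$ outside an event of that probability. This exceeds $\log(2/\eps)$ when $\kappa_\eta$ is large. If $J=\infty$, some transition is possible under $Q^*$ and impossible under $f^*$. By irreducibility it occurs in any $|\mc S|$ consecutive uses with conditional probability bounded away from zero. This proves the claim. Note that $m=O_\eta(\nu)$.

\medskip\noindent{\bf One epoch.}
The bits of the frame are first added modulo 2 to a fresh uniform mask known at both ends. Both ends compute the cells and the tentative decisions for the masked bits by the rule (\ref{update}), as if the ideal scheme were running.

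The encoder follows the ideal scheme as long as all tentative decisions are correct. From the first wrong one until the end of the epoch, it sends $f^*(S_t)$. A correct decision is therefore confirmed by the mere continuation of the data flow, at no cost in rate.

Test $j$ is applied to the uses $\tau_j+1,\dots,\tau_j+m$. Bit $j$ is decoded at time $\tau_j+m$ if this time lies in the epoch, tests $1,\dots,j$ pass, and the bit was not decoded in an earlier epoch. Its estimate is read from the $j$-th tentative decision. The epoch \emph{succeeds} if $\tau_k+m\le n_0$ and all $k$ tests pass. Otherwise it is repeated at once with fresh randomness.

Couple an epoch with the ideal scheme, so that they agree until the first wrong tentative decision. Call the ideal run \emph{good} if all its tentative decisions are correct, $\tau_k\le b_k+\nu^2/2$, and all its tests pass. By Proposition \ref{propframe}, it fails to be good with probability at most
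$$q:=k\delta+3\nu^{-14}+k\nu^{-20}=5\nu^{-14}\,.$$
Since $n_0\ge b_k+\nu^2-2$, a good run makes the epoch succeed. Thanks to the mask, the bound holds conditionally on the source bits and on all earlier epochs. Hence the number $A$ of epochs spent on a frame satisfies $\P(A>a)\le q^a$, and $\E[(A-1)^2]\le2q$.

Let $\Sigma\ge0$ be the average over $j\le k$ of the decoding time of bit $j$ minus $b_j$, with time counted from the start of the first epoch. If the first run is good, bit $j$ is decoded at $\tau_j+m$. In every case it is decoded by time $n_0A$. Proposition \ref{propframe} therefore gives
\be\E\big[\Sigma+\nu^{14}(A-1)^2\big]\le d_0:=\frac V{2C\Delta}+m+O(\log\nu)\,.\label{lagr}\ee

\medskip\noindent{\bf Removing the randomness.}
The auxiliary randomness of a frame consists of the masks, the rotations, and the relative positions of the points $\Theta_t$ in their cells, for all its epochs. For each initial state of the frame, fix a realization for which (\ref{lagr}) still holds. The scheme is now deterministic. Since $d_0=O_\eta(\nu)$ and $n_0=O(\nu^6)$,
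\be\E[\Sigma]\le d_0\,,\qquad\E[n_0^2(A-1)^2]=O_\eta(1/\nu)\le\tfrac12\,.\label{det}\ee
The bits of a frame are not used before the frame starts. So (\ref{det}) holds conditionally on all earlier frames.

Bit $j$ is decoded wrongly in an epoch only if test $j$ passes while the encoder sends $f^*$ throughout its window. Our bound on this event did not involve the auxiliary randomness. Each bit thus has error probability at most $\E[A]\,\eps/2\le\eps$, and zero when $J=\infty$.

\medskip\noindent{\bf Joining the frames.}
Frame $i\ge0$ consists of the bits $ik+1,\dots,(i+1)k$. Its nominal starting time is $\sigma_i:=\lceil ik/R\rceil+\nu^2$. It starts at the later of $\sigma_i$ and the end of frame $i-1$, say at $\sigma_i+\ell_i$. A fixed letter is sent between frames. We have
$$\sigma_i+b_j-1-\nu^2\,\mathbf 1\{b_j=0\}\le a_{ik+j}\le\sigma_i+b_j\,.$$
The right inequality shows that the encoder is causal. At most $R\nu^2$ indices have $b_j=0$. So the left inequality shows that the mean delay in frame $i$ is at most $\E[\ell_i]+d_0+O(1)$.

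Since $\sigma_{i+1}-\sigma_i\ge n_0+1$, we have $\ell_{i+1}\le(\ell_i+n_0(A_i-1)-1)^+$, where $A_i$ is the number of epochs of frame $i$. By (\ref{det}), the nonnegative integer $n_0(A_i-1)$ has conditional first and second moments at most $1/2$. Squaring gives
$$\E[\ell_{i+1}^2]\le\E[\ell_i^2]-\E[\ell_i]+\tfrac32\,.$$
As $\ell_0=0$, the averages of $\E[\ell_i]$ are at most $3/2$. We conclude that
$$d\le\frac V{2C\Delta}+(1+\eta/2)t_\eps+O_\eta(\log\nu)\,.$$
Finally, $\log\nu\le\lD+\log(1+t_\eps)+2$. The last term above is therefore at most $\eta t_\eps/2+O_\eta(\lD)$. This completes the proof of Theorem \ref{maintheo}. \qed

\section{Two examples}

For a BSC with crossover probability $p\in(0,1/2)$, the three constants are
$$C(p)=1-\ent(p)\,,\qquad V(p)=p(1-p)\log^2\frac{1-p}p\,,\qquad J(p)=\frac12\log\frac1{4p(1-p)}\,.$$

\medskip\noindent{\bf A Gilbert--Elliott channel.}
Consider the two-state channel of \cite{CYT} without ISI. It is a BSC with parameter $p_G$ or $p_B$, and the state switches with probability $\alpha\in(0,1)$ at each use, independently of inputs and outputs. Uniform inputs are optimal. The constants $C$ and $J$ are the averages of their values in the two states, and $h(G)-h(B)=(C(p_G)-C(p_B))/(2\alpha)$. Hence
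$$V=\frac{V(p_G)+V(p_B)}2+\frac{1-\alpha}{4\alpha}\big(C(p_G)-C(p_B)\big)^2\,,$$
which agrees with the fixed-length dispersion computed in \cite{PPVge}. For $p_G=0.001$ and $p_B=0.1$, formula (\ref{main}) reads
$$d^*(R,\eps)\approx\frac{0.330+0.0344\,(1-\alpha)/\alpha}{\Delta}+0.424\log\frac1\eps\,.$$
The block expression (\ref{block}) is $0.122\,\Delta^{-1}\log(1/\eps)$ for every $\alpha$. It overstates the cost of reliability near capacity and does not register the cost of slow fading.

\medskip\noindent{\bf A channel with recovery time.}
With ISI, a fluctuating state need not add to $V$. Let $\mc S=\mc X=\{0,1\}$, with no output other than the state. From state 0 the next state equals the input with probability $1-p$. From state 1 the channel always returns to state 0.

If $q$ is the probability of the transition from 0 to 1, the rate is $(\ent(q)-\ent(p))/(1+q)$. At the maximum, $\log\frac{1-q}q=C=h(0)-h(1)$. Thus $h(s_+)-\log Q^*_0(s_+)$ is constant, and
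$$V=\frac{V(p)}{1+q}\,,\qquad J=\frac1{1+q}\Big(q\log\frac q{1-p}+(1-q)\log\frac{1-q}p\Big)\,.$$
The number of uses lost to recovery is random, yet it contributes nothing to $V$. Each loss is exactly offset by the larger information density of the transition that caused it.

\section{Conclusions}

We have determined the minimum mean delay of continuous transmission near capacity, at bit error probabilities up to $\Delta^3$, for ergodic FSMCs with feedback and state information at both ends. The delay is the sum of a queueing time, set by the dispersion, and a confirmation time, set by the divergence $J$.

Three questions are left open here. The first is the exact size of the remainder. The second is the range $\eps>\Delta^3$, where for large enough $\eps$ it pays to give up bits when the backlog is long. The third is the case of a hidden state. There the strings in one cell may induce different channel laws, and the chain of Section \ref{sectPM} is no longer autonomous.

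\appendix

\section{Proofs for Sections 2 and 3}

\begin{proof}[Proof of Lemma \ref{lemmaKKT}]
Put $g(s,u):=C+h(s)-c(s,u)-Q_{s,u}h$, so that $g(s,\pi^0(s))=0$. For every policy $\pi$, invariance of $\mu_\pi$ gives
\be\sum_s\mu_\pi(s)c(s,\pi(s))=C-\sum_s\mu_\pi(s)g(s,\pi(s))\,.\label{gap}\ee
Changing $\pi^0$ in one state only shows that $g\ge0$.

Let $u_\theta:=(1-\theta)\pi^0(s)+\theta\delta_x$, where $\delta_x$ is the point mass at $x$. Then
$$c(s,u_\theta)\ge(1-\theta)c(s,\pi^0(s))+\theta D(P_{s,x}\|Q_{s,u_\theta})\,,$$
and therefore
$$0\le g(s,u_\theta)/\theta\le C+h(s)-D(P_{s,x}\|Q_{s,u_\theta})-P_{s,x}h\,.$$
Letting $\theta\to0$ gives $e(s,x)\ge0$, by lower semicontinuity of the divergence. Finally,
$$g(s,u)=\sum_xu(x)e(s,x)+D(Q_{s,u}\|Q^*_s)\,,$$
so $g(s,u)=0$ exactly on $\mc U_s$. The last claim follows from (\ref{gap}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmaLittle}]
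We have $\sum_{t\le T}N_t\le\sum_{j\le n(T)}(T_j-a_j)$, so $\av N\le Rd$. The process $N_t$ starts at zero and grows by at most $\lceil R\rceil$ per step. Hence $N_T^2\le2\lceil R\rceil\sum_{t\le T}N_t$, which gives $\E[N_T]=o(T)$.

Given $\mc H_t$, the string $W_1^{n(t)}$ has at most $2^{N_t}$ possible values. Thus $\E[2^{\Gamma_t}|\mc H_t]\le2^{N_t}$, and Jensen's inequality gives $\E[\Gamma_t]\le\E[N_t]$.

The mean of $\xi_t$ is the conditional entropy of the bits decoded at time $t$. The conditioning determines which bits these are, as well as their estimates. Hence
$$\E[\xi_t]\le\sum_j\P(T_j=t)\,\ent\big(\P(\hat W_j\ne W_j\,|\,T_j=t)\big)\,.$$
By concavity, $\sum_{t\le T}\E[\xi_t]\le\sum_{j\le n(T)}\ent(\P(\hat W_j\ne W_j))$. Using concavity again, $\av\xi\le R\ent(\Delta^3)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmaG}]
Clearly $G_t\ge1$. The standard bound on the Bhattacharyya coefficient gives
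$$\E[2^{-\lambda_t/2}\,|\,\mc H_{t-1}]=\sum_z\sqrt{Q_{S_t,U_t}(z)Q^*_{S_t}(z)}\le\sqrt{1-\omega_t^2/4}\le2^{-\omega_t^2/8}\,.$$
Therefore $\E[2^{\Psi_t/2}]\le1+2^{-\Delta^2/2}\,\E[2^{\Psi_{t-1}/2}]$, and so $\E[2^{\Psi_t/2}]=O(\Delta^{-2})$ for all $t$. By Jensen's inequality $\E[\Psi_t]=O(\lD)$, which proves the bound on $\E[G_t]$.

Set
$$r_t:=e_t+\lambda_t+\Psi_t-\Psi_{t-1}+\Delta^2=e_t+\max\big\{\omega_t^2/4,\ \lambda_t+\Delta^2-\Psi_{t-1}\big\}\,.$$
The recursion in (\ref{Grec}) follows from (\ref{bayes}). By Lemma \ref{lemmaKKT}, $\lambda_t$ is bounded above, so $r_t$ is bounded. Summing the recursion and using $\E[G_T]=o(T)$ gives $\av r\le\Delta'+\av\xi=O(\Delta)$.

By Hoffman's bound, every $u$ lies within distance $\kappa\big(\|Q_{s,u}-Q^*_s\|+\sum_xu(x)e(s,x)\big)$ of $\mc U_s$. Let $h_V$ solve $v(s)+Q^*_sh_V-h_V(s)=V$. Then
$$\sum_xu(x)w(s,x)+Q_{s,u}h_V-h_V(s)\ge V-\kappa\Big(\|Q_{s,u}-Q^*_s\|+\sum_xu(x)e(s,x)\Big)\,,$$
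because the left side is affine in $u$ and is at least $V$ on $\mc U_s$. Apply this with $(s,u)=(S_i,U_i)$, sum over $i$, and condition on $\mc H_t$. The terms in $h_V$ telescope, and (\ref{var}) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmarare}]
Fix $t$ and $1\le m\le\Delta^{-2}/b$. Write $\E_t$ for expectation given $\mc H_t$. Put $M:=\sum_{i=t+1}^{t+m}M_i$ and $\varrho:=\E_t\big[\sum_{i=t+1}^{t+m}r_i\big]$.

Since $G_{t+m}\ge0$, (\ref{Grec}) gives $M\le G_t+\sum_ir_i$. Also $M\le\Delta^{-2}$. Hence $M^+\le\min\{G_t,\Delta^{-2}\}+\sum_ir_i$. As $\E_t[M]=0$, we obtain
$$\E_t|M|\le2(\bar G_t+\varrho)\,.$$
From (\ref{var}) and $\kappa_0\omega_i\le V/2+\kappa_0^2\omega_i^2/(2V)$ we get $\E_t[M^2]\ge mV/2-\kappa(1+\varrho)$. The Hoeffding--Azuma inequality gives $\E_t[M^4]\le\kappa m^2$. H\"older's inequality $\E_t[M^2]\le(\E_t|M|)^{2/3}(\E_t[M^4])^{1/3}$ and the bound $\bar G_t\ge1$ now yield
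$$mV/2\le\kappa(\bar G_t+\varrho)+\kappa\big(m(\bar G_t+\varrho)\big)^{2/3}\,.$$
It follows that $\bar G_t+\varrho\ge c_1\sqrt m$, where $c_1\in(0,1]$ depends only on the channel.

Given $y\ge1$, take $m:=\lceil(2y/c_1)^2\rceil$. This is allowed for $y\le c_2/\Delta$, with $c_2>0$ another such constant. On the event $\bar G_t\le y$ we then have $\varrho\ge y$. By Markov's inequality, the time average of $\P(\bar G_t\le y)$ is at most $m\av r/y=O(y\Delta)$. Since $\E[1/\bar G_t]=\int_1^\infty\P(\bar G_t\le y)\,y^{-2}dy$, the reverse Fatou lemma gives
$$\av{1/\bar G}\le\int_1^{c_2/\Delta}\frac{\kappa\Delta}y\,dy+\frac\Delta{c_2}=O(\Delta\lD)\,.\qedhere$$
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Lemma \ref{lemmastep}]
We have $\rho\le\kappa$ and $\E[1/\rho\,|\,I]\le1$, so $\E[2^{|\zeta|}\,|\,I]\le\kappa$. Next,
$$\E[\log\rho\,|\,I]=\sum_xu_I(x)D(P_{s,x}\|Q^*_s)-c(s,u_I)\,.$$
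Since $e(s,\cdot)$ vanishes on the support of $u_s$, it follows that $\gamma(s,p)=\E[c(s,u_I)]\ge0$.

If $u_s$ is a point mass, then $\rho=1$, $\gamma=0$ and $\E[\zeta^2]=v(s)$, and we are done. Assume from now on that the circle carries at least two letters.

With probability at least $1-|\mc X|p$, the arc $I$ lies within the arc of one letter $X$. In that case $c(s,u_I)=0$ and $\rho=P_{s,X}(Z)/Q^*_s(Z)$. Each letter $x$ arises in this way with probability at most $u_s(x)$, and then $\E[\zeta^2|I]=w(s,x)$. Hence $\gamma\le\kappa p$ and $\E[\zeta^2]\le v(s)+\kappa p$.

With probability $p/3$, a given boundary between two letters falls in the middle third of $I$. Then $u_I$ gives each of the two letters $x$ a mass of at least $\min\{1/3,u_s(x)\}$. Their laws are distinct, so $c(s,u_I)$ is bounded away from zero. Thus $\gamma\ge p/\kappa$, and the bound on $\E[\zeta^2]$ follows.

It remains to prove (\ref{odds}). Let $\psi(y):=-y\log(1-y+\delta)$, for which $\psi''(y)\ge(1-y+\delta)^{-2}$ on $[0,1]$. Given $I$, the expectation in (\ref{odds}) equals
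\be\frac1p\sum_zQ^*_s(z)\big(\psi(p\rho(z))-\psi(p)\big)\,.\label{psi}\ee
From $Q^*_s=pP_I+(1-p)P_{I^c}$ we get
$$p\rho-p=p(1-p)\frac{P_I-P_{I^c}}{Q^*_s}\,,\qquad1-p\rho=(1-p)\frac{P_{I^c}}{Q^*_s}\le\kappa(1-p)\,.$$
As $\delta\le1-p$, we have $\psi''\ge\kappa^{-1}(1-p)^{-2}$ between $p$ and $p\rho$. Expand $\psi$ around $p$ in (\ref{psi}). The linear term sums to zero. By the Cauchy--Schwarz inequality, the rest is at least $\kappa^{-1}p\,\|P_I-P_{I^c}\|^2$.

Since $\gamma\le\kappa p$, it suffices to bound $\E\|P_I-P_{I^c}\|^2$ away from zero. This function of $p$ is continuous on $(0,1)$. At both ends it tends to $\sum_xu_s(x)\|P_{s,x}-Q^*_s\|^2>0$. Suppose it vanished at some $p$. Then $P_I=Q^*_s$ for every position of $I$. Differentiating in the position gives $P_{s,x_s(\theta+p)}=P_{s,x_s(\theta)}$ for almost every $\theta$. The laws being distinct, the arc of each letter would be invariant under rotation by $p$. No proper arc has this property.
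\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmabacklog}]
For $0\le t\le T$ put
$$G_t:=\Gamma_t+\big(R(t+\nu^2)-n_t\big)+\max h-h(S_{t+1})\,.$$
Then $\Gamma_t\le G_t\le\Gamma_t+\kappa$, $G_0=O(\nu^2)$, and $G_t=G_{t-1}+\zeta_t-\Delta$. Given $\mc G_{t-1}$ and the bits available at time $t-1$, the variable $\zeta_t$ is distributed as in Lemma \ref{lemmastep} with $p=2^{-\Gamma_{t-1}}$. Its conditional mean $\gamma_t$ satisfies $0\le\gamma_t\le\kappa2^{-G_{t-1}}$.

For $0<\theta\le1/2$, the conditional mean of $\exp(\theta(\zeta_t-\Delta))$ is at most $1+\theta(\gamma_t-\Delta)+\kappa\theta^2$. Take $\theta:=\Delta/(2\kappa)$. Since $\gamma_t\exp(\theta G_{t-1})$ is bounded,
$$\E[\exp(\theta G_t)]\le(1-\theta\Delta/2)\,\E[\exp(\theta G_{t-1})]+O(\theta)\,.$$
Because $\Delta T/2\ge G_0$, this gives $\E[\exp(\theta G_T)]=O(1/\Delta)$. The tail bound follows from Markov's inequality. Jensen's inequality gives $\E[G_T]=O(\nu\log\nu)$, and consequently
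\be\sum_{t=1}^T\E[\gamma_t]=\Delta T+\E[G_T]-G_0\le2\Delta T\,.\label{waste}\ee

Squaring the recursion and using Lemma \ref{lemmastep},
$$2\Delta\,\E[G_{t-1}]\le\E[G_{t-1}^2-G_t^2]+\E[v(S_t)]+2\E[G_{t-1}\gamma_t]+\kappa_1\E[\gamma_t]+\Delta^2\,.$$
Separating the cases $G_{t-1}\le\lD$ and $G_{t-1}>\lD$ shows that $G_{t-1}\gamma_t\le(\gamma_t+\kappa\Delta)\lD$. The state follows the chain $Q^*$, so $\sum_{t\le T}\E[v(S_t)]=TV+O(1)$. Sum over $t$, and use (\ref{waste}) and $G_0^2/T=O(\Delta^2)$. This gives
$$\frac{2\Delta}T\sum_{t=0}^{T-1}\E[G_t]\le V+O(\Delta\lD)\,.$$
The remaining term $\E[G_T]/T$ is $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmahit}]
Let $F(p,s):=-\log p-h(s)+\kappa_1\log(1-p+\delta)$. The first two terms have drift $\gamma(s,p)-C$. By (\ref{odds}), the third has drift at most $-\gamma(s,p)$ while $p<1-\delta$. So $F$ has drift at most $-C$ until the hitting time. It starts below $\log(1/p)+\kappa$ and never falls below $\kappa_1\log\delta-\max h$. Optional stopping at bounded times, followed by monotone convergence, gives the claim.
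\end{proof}

\end{document}
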